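# Informativity for Closed-Loop Dissipativity: Exact LMIs with Singular Storage Functions, and NP-Hard Supply Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when noisy data from a discrete-time linear system admit one static state feedback and one positive semidefinite quadratic storage function that render all consistent systems dissipative. The noise lies in a possibly unbounded matrix ellipsoid. From the quadratic supply rate and the noise feedthrough we form a symmetric matrix, the *output penalty*. If it is semidefinite, we characterise informativity by a single linear matrix inequality and give a controller, for both known and unknown output matrices. This weakens the inertia condition of Nguyen and van Waarde and removes their boundedness, interior, eigenvalue and rank assumptions. For known output matrices we also prove a converse. For every fixed rational supply rate and feedthrough with indefinite output penalty, deciding informativity is NP-hard, provided that the supply at zero state is nonnegative and not identically zero. An example shows that singular, nonzero storage functions can be unavoidable.

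## I. Introduction

Noisy measurements rarely single out one model. A controller computed from them should therefore work for every system that could have produced them. Data for which such a controller exists are called *informative* [1]. When the noise satisfies a quadratic matrix inequality (QMI), informativity can often be expressed as a linear matrix inequality (LMI) [2].

Dissipativity [3] is a natural objective in this setting, since it covers passivity and gain bounds at once. Nguyen and van Waarde [4, Theorem 1] gave necessary and sufficient LMI conditions for *informativity for closed-loop dissipativity*. With $d$ noise inputs and $p$ outputs, their hypotheses are:

- **(H1)** the supply rate has inertia $(p,0,d)$;
- **(H2)** the set of admissible noise matrices is bounded;
- **(H3)** the set of consistent values of the unknown matrices has nonempty interior;
- **(H4)** the matrix of the QMI describing that set has a positive eigenvalue;
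- **(H5)** if the output matrices are known, the input-state data have full row rank.

For nonzero input-state data, (H3) forces the noise to act in every state direction (Remark 1). It thus excludes noise confined to a proper subspace, as in the numerical example of [4].

Related results have restrictions of their own. The sufficient conditions of [5] concern supply rates that are concave in the output. Kristović, Jokić and Lazar [6] obtain exact output-feedback conditions for that class, with strict dissipativity, positive definite storage and full-rank data; see [7] for input-output data. Nakano et al. [8] let all system matrices be unknown, but assume (H1), (H4) and positive definite storage. Kaminaga and Sasahara [9] treat stabilisation and $\mathcal H_2$ and $\mathcal H_\infty$ control with subspace noise and rank-deficient data. They note that the QMI description can be conservative if such noise is unbounded.

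On the negative side, feedback design is NP-hard under bounds on the gain [10] or a static output-feedback structure [11], [12]. These results do not cover the unrestricted state feedback considered here.

Our contributions are the following.

1. Theorem 1 gives an exact LMI and a controller whenever the output penalty (5) is semidefinite. None of (H2)–(H5) is needed. The theorem settles all supply rates satisfying (H1) and all output-concave ones, including singular ones.
2. Theorem 2 shows that, for known output matrices, every fixed rational supply rate and feedthrough with indefinite output penalty give an NP-hard problem. The supply at zero state is assumed nonnegative, which is necessary for informativity, and not identically zero. The theorem also shows that changing the inertia in (H1) to $(p-1,0,d+1)$ makes the problem NP-hard, even under (H2)–(H5).

Section II collects standard tools and Section III states the problem. Section IV contains the lemmas used for the two theorems of Section V. Section VI gives an example and Section VII concludes.

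### A. Notation

We write $A^\dagger$ for the Moore–Penrose inverse, $\|A\|$ for the spectral norm, $|x|$ for the Euclidean norm, and $|x|_P^2=x^\top Px$. Inequalities between symmetric matrices refer to definiteness. The inertia lists the numbers of negative, zero and positive eigenvalues. A star denotes a block fixed by symmetry. Empty matrices are allowed, and empty products equal one. The $\ell_2$ norm of a sequence indexed by $t\le0$ is $\|\cdot\|_-$.

## II. Preliminaries

### A. Sets Induced by QMIs

Douglas' lemma [13] states that $XX^\top\le YY^\top$ if and only if $X=Y\Delta$ with $\|\Delta\|\le1$. We need the following consequence; compare [9, Lemma 3.4].

**Proposition 1.** *Let $\Omega\ge0$ and $\Xi\ge0$. Then $X=GW$ for some $W$ with $W\Omega W^\top\le\Xi$ if and only if $\operatorname{im}X\subseteq\operatorname{im}G$ and $X\Omega X^\top\le G\Xi G^\top$.*

*Proof.* Necessity is clear. For sufficiency, write $X\Omega^{1/2}=G\Xi^{1/2}\Delta$ with $\|\Delta\|\le1$ and take $W=\Xi^{1/2}\Delta(\Omega^\dagger)^{1/2}+G^\dagger X(I-\Omega\Omega^\dagger)$. ∎

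### B. The S-lemma

Let $q_0,q_1$ be real quadratic forms, with $q_1$ positive somewhere. By the S-lemma [14], $q_0\ge0$ on $\{q_1\ge0\}$ if and only if $q_0-\alpha q_1\ge0$ everywhere for some $\alpha\ge0$. This gives a form of the nonstrict Petersen lemma; see [15] for its use in data-driven control.

**Proposition 2.** *Let $\hat Q,Q$ be symmetric, and suppose that $H\ne0$ or $N=0$. Then*
$$\begin{bmatrix}\hat Q&X+H\Delta N\\ *&Q\end{bmatrix}\ge0\quad\text{for all }\|\Delta\|\le1$$
*if and only if, for some $\alpha\ge0$,*
$$\begin{bmatrix}\hat Q-\alpha HH^\top&X&0\\ *&Q&N^\top\\ *&*&\alpha I\end{bmatrix}\ge0 .$$

*Proof.* The first condition says that $a^\top\hat Qa+2a^\top Xb+b^\top Qb+2c^\top Nb\ge0$ whenever $|H^\top a|^2-|c|^2\ge0$. Apply the S-lemma if $H\neq0$, and take $\alpha=0$ if $N=0$. ∎

### C. Exponential Sequences

Put $\rho(\mu):=(3-\mu)/(3\mu-1)$. The next formula is classical.

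**Proposition 3.** *For finitely many distinct $\mu_j\in(1,3)$,*
$$\min_{c_j\in\mathbb R}\Big\|3^t+\sum_jc_j\mu_j^t\Big\|_-=\|3^t\|_-\prod_j\rho(\mu_j).$$

*Proof.* Identify $(\mu^t)_{t\le0}$ with the reproducing kernel $k_{1/\mu}$ of the Hardy space $H^2$. The orthogonal complement of the $k_{1/\mu_j}$ is $\mathsf bH^2$, where $\mathsf b$ is the Blaschke product with zeros $1/\mu_j$. The projection of $k_{1/3}$ onto it has norm $|\mathsf b(1/3)|\,\|k_{1/3}\|$, and $|\mathsf b(1/3)|=\prod_j\rho(\mu_j)$. ∎

## III. Problem Formulation

Consider
$$x(t+1)=A_sx(t)+B_su(t)+Ew(t),\qquad y(t)=C_sx(t)+D_su(t)+Fw(t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w\in\mathbb R^d$ and $y\in\mathbb R^p$. The matrices $E,F$ are known and $A_s,B_s$ are unknown. The columns of $X_-,U_-,Y_-,W_-$ are the samples at times $0,\dots,T-1$, and $X_+$ contains the states at times $1,\dots,T$. Put $Z:=\begin{bmatrix}X_-^\top&U_-^\top\end{bmatrix}^\top$.

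**Assumption 1.** The unmeasured matrix $W=W_-$ satisfies
$$(W-W_c)\Omega(W-W_c)^\top\le\Xi\tag{2}$$
for known matrices $W_c$, $\Omega\ge0$ and $\Xi\ge0$.

This is the noise model $W^\top\in\mathcal Z_T(\Phi)$ of [2], [4] for an arbitrary $\Phi\in\boldsymbol\Pi_{d,T}$. The correspondence is $\Omega=-\Phi_{22}$, $W_c=\Phi_{12}\Omega^\dagger$ and $\Xi=\Phi_{11}+\Phi_{12}\Omega^\dagger\Phi_{21}$. Hypothesis (H2) means $\Omega>0$.

We distinguish the *known* and the *unknown* case, according to whether $C_s,D_s$ are given. To treat them together, define:

| Case | $O$ | $G$ | $J$ | $\Theta_{\rm k}$ |
|---|---|---|---|---|
| known | $X_+$ | $E$ | $\begin{bmatrix}I_n\\0\end{bmatrix}$ | $\begin{bmatrix}0&0\\C_s&D_s\end{bmatrix}$ |
| unknown | $\begin{bmatrix}X_+\\Y_-\end{bmatrix}$ | $\begin{bmatrix}E\\F\end{bmatrix}$ | $I_{n+p}$ | $0$ |

The consistent systems $\Theta=\begin{bmatrix}A&B\\C&D\end{bmatrix}$ form the set
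$$\Sigma:=\{J\theta+\Theta_{\rm k}\mid O=\theta Z+GW\text{ for some }W\text{ satisfying (2)}\},$$
which contains the true system. The supply rate is
$$s(w,y)=\begin{bmatrix}w\\y\end{bmatrix}^\top S\begin{bmatrix}w\\y\end{bmatrix},\qquad S=S^\top .$$
For a gain $K$, write $\mathcal A=A+BK$ and $\mathcal C=C+DK$.

**Definition 1** ([4]). The data are *informative for closed-loop dissipativity* if there are $K$ and $P\ge0$ such that
$$|x|_P^2+s(w,\mathcal Cx+Fw)\ge|\mathcal Ax+Ew|_P^2\quad\text{for all }x,w\tag{3}$$
and all $\Theta\in\Sigma$. We then call $(K,P)$ a *certificate*.

As in [4], internal stability is not part of the definition. Our conditions involve the matrices
$$\begin{bmatrix}S_1&S_2\\S_2^\top&S_3\end{bmatrix}:=\begin{bmatrix}I_d&0\\F&I_p\end{bmatrix}^\top S\begin{bmatrix}I_d&0\\F&I_p\end{bmatrix},\qquad M:=(I-S_1S_1^\dagger)S_2,\tag{4}$$
and the *output penalty*
$$\Upsilon:=(I-M^\dagger M)(S_2^\top S_1^\dagger S_2-S_3)(I-M^\dagger M).\tag{5}$$
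Here $w^\top S_1w=s(w,Fw)$ is the supply at zero state, and $S_3$ is the output block of $S$.

## IV. Preliminary Results

### A. The Supply Rate and the Consistent Systems

**Lemma 1.**

*(a) If (3) holds with $P\ge0$, then $S_1\ge E^\top PE\ge0$.*

*(b) Let $S_1\ge0$ and $P\ge0$. Then (3) holds if and only if $M\mathcal C=0$ and, for all $x,v$,*
$$|x|_P^2+v^\top S_1v\ge|(\mathcal A-ES_1^\dagger S_2\mathcal C)x+Ev|_P^2+x^\top\mathcal C^\top\Upsilon\mathcal Cx.\tag{6}$$

*(c) Let $S_1\ge0$. If (H1) holds or $S_3\le0$, then $\Upsilon\ge0$.*

*Proof.* For (a), set $x=0$. For (b), put $\eta=\mathcal Cx$ and $v=w+S_1^\dagger S_2\eta$. Then
$$s(w,\eta+Fw)=v^\top S_1v+2v^\top M\eta-\eta^\top(S_2^\top S_1^\dagger S_2-S_3)\eta.\tag{7}$$
If (3) holds, then $PE$ vanishes on $\ker S_1$ by (a). Taking $v=-\tau M\eta\in\ker S_1$ and letting $\tau\to\infty$ gives $M\eta=0$. When $M\mathcal C=0$, identity (7) shows that (3) and (6) are equivalent.

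For (c), let $\eta\in\ker M$. By (7), $\min_ws(w,\eta+Fw)=-\eta^\top\Upsilon\eta$, so it suffices to find one $w$ with $s(w,\eta+Fw)\le0$. If $S_3\le0$, take $w=0$. Under (H1), $s$ is negative definite on a subspace of dimension $p$. Since $S_1\ge0$, this subspace is complementary to $\{(w,Fw)\}$. It therefore contains $(w,\eta+Fw)$ for some $w$. ∎

We next parametrise $\Sigma$, in the spirit of [2, Theorem 3.3]. Define
$$\Psi:=Z\Omega Z^\top,\qquad O_c:=O-GW_c,\qquad O_1:=O_c(I-Z^\dagger Z),$$
$$\theta_0:=O_cZ^\dagger+O_1\Omega Z^\top\Psi^\dagger,\qquad O_0:=O_c-\theta_0Z,\qquad R:=G\Xi G^\top-O_0\Omega O_0^\top .$$

**Lemma 2.** *We have $R\ge0$ and*
$$\Sigma=\Big\{\Theta_0+\sum_{i=0}^2H_i\Delta_iN_i\ \Big|\ \|\Delta_0\|\le1,\ \Delta_1,\Delta_2\text{ arbitrary}\Big\},$$
*where $\Theta_0:=J\theta_0+\Theta_{\rm k}$ and*
$$\begin{aligned}H_0&:=JR^{1/2},&H_1&:=JG,&H_2&:=J,\\ N_0&:=(\Psi^\dagger)^{1/2},&N_1&:=I-\Psi\Psi^\dagger,&N_2&:=I-ZZ^\dagger .\end{aligned}$$

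*Proof.* The true system gives $O_1=G(W_--W_c)(I-Z^\dagger Z)$. Hence $O_0=O_1(I-\Omega Z^\top\Psi^\dagger Z)$ has image in $\operatorname{im}G$. Moreover, $O_0\Omega Z^\top=O_1\Omega Z^\top(I-\Psi^\dagger\Psi)=0$. Apply Proposition 1 to $O_0-\Gamma Z$. It shows that $\theta_0+\Gamma$ is consistent with the data if and only if
$$\operatorname{im}\Gamma Z\subseteq\operatorname{im}G\quad\text{and}\quad\Gamma\Psi\Gamma^\top\le R.\tag{8}$$
Since $\Sigma$ is nonempty, $0\le R\le G\Xi G^\top$, and so $\operatorname{im}R\subseteq\operatorname{im}G$.

Every $\Gamma=R^{1/2}\Delta_0N_0+G\Delta_1N_1+\Delta_2N_2$ with $\|\Delta_0\|\le1$ satisfies (8), because $N_2Z=0$ and $N_1\Psi=N_2\Psi=0$. Conversely, (8) gives $\Gamma\Psi^{1/2}=R^{1/2}\Delta_0$ with $\|\Delta_0\|\le1$, and $\Gamma ZZ^\dagger=G\Delta_1$ for some $\Delta_1$. As $\operatorname{im}\Psi\subseteq\operatorname{im}Z$,
$$\Gamma=\Gamma\Psi^{1/2}N_0+\Gamma ZZ^\dagger N_1+\Gamma N_2,$$
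which has the required form. ∎

**Remark 1.** If $Z\ne0$, the first condition in (8) shows that (H3) requires $G$ to have full row rank. In particular, (H3) then fails whenever $d<n$.

### B. The Kernel of the Storage Function

An LMI in $P^{-1}$ cannot describe singular storage functions. We show that $\ker P$ can be fixed in advance, using a robust version of the weakly unobservable subspace of geometric control [16], [17].

Let $S_1\ge0$ and let $\Upsilon$ be semidefinite. Put $\Upsilon_+=\Upsilon$ if $\Upsilon\ge0$, and $\Upsilon_+=0$ if $\Upsilon\le0$. For a matrix $V$ with $n$ columns, define
$$\Lambda(V):=\begin{bmatrix}V&-VES_1^\dagger S_2\\0&\Upsilon_+^{1/2}\\0&M\end{bmatrix},\qquad \mathcal K(V):=\ker\big(\Lambda(V)\Theta_0\big)\cap\bigcap_{i:\,\Lambda(V)H_i\ne0}\ker N_i .$$
By Lemma 2,
$$\mathcal K(V)=\{z\mid\Lambda(V)\Theta z=0\text{ for all }\Theta\in\Sigma\}.$$
Thus $\mathcal K(V)$ depends only on $\ker V$, and does so monotonically. The recursion
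$$\mathcal V_0=\mathbb R^n,\qquad\mathcal V_{j+1}=\begin{bmatrix}I_n&0\end{bmatrix}\mathcal K(V_j),\quad\text{where }\ker V_j=\mathcal V_j,\tag{9}$$
is therefore nonincreasing, and constant from $j=n$ on.

Put $\mathcal V:=\mathcal V_n$ and $r:=n-\dim\mathcal V$. Fix $V\in\mathbb R^{r\times n}$ with orthonormal rows and $\ker V=\mathcal V$. Since $\mathcal V_{n+1}=\mathcal V$, we can choose $K_0$ such that
$$(x,K_0x)\in\mathcal K(V)\quad\text{for all }x\in\mathcal V.\tag{10}$$
All of these objects are obtained from the data by linear algebra.

**Lemma 3.** *Let $S_1\ge0$ and $\Upsilon\ge0$. If a certificate exists, then there is one with $\ker P=\mathcal V$.*

*Proof.* Let $(K,P)$ be a certificate and let $x\in\ker P$. Lemma 1(b) with $v=0$ gives, for all $\Theta\in\Sigma$,
$$(\mathcal A-ES_1^\dagger S_2\mathcal C)x\in\ker P,\qquad\Upsilon\mathcal Cx=0,\qquad M\mathcal Cx=0.$$
So $\ker P\subseteq\mathcal V_j$ implies $\ker P\subseteq\mathcal V_{j+1}$. By induction, $\ker P\subseteq\mathcal V$.

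As $P\ge0$, the subspace $\mathcal V$ has a $P$-orthogonal complement. Let $\Pi$ be the projection onto such a complement along $\mathcal V$, and set
$$\bar P=\Pi^\top P\Pi,\qquad\bar K=K\Pi+K_0(I-\Pi).$$
Then $\bar P\le P$ and $\ker\bar P=\mathcal V$. By (10), the vectors $(x,\bar Kx)$ and $(\Pi x,K\Pi x)$ differ by an element of $\mathcal K(V)$. Hence $M(C+D\bar K)=0$ on $\Sigma$. For the same reason, the right side of (6) for $(\bar K,\bar P)$ at $(x,v)$ is at most that for $(K,P)$ at $(\Pi x,v)$. The two left sides agree, so $(\bar K,\bar P)$ is a certificate. ∎

### C. An Auxiliary System

For the hardness result we build a system in which each unstable mode is either stabilised or left almost unchanged. The two choices draw on separate budgets, and meeting both amounts to splitting a list of integers evenly.

The NP-complete problem PARTITION [18] asks whether, for positive integers $a_1,\dots,a_k$, some partition $(\mathcal I,\mathcal J)$ of $\{1,\dots,k\}$ has zero *imbalance*
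$$b:=\sum_{i\in\mathcal I}a_i-\sum_{j\in\mathcal J}a_j .$$
We may take the $a_i$ distinct. Indeed, replace $a_i$ by the pair $4^i\bar a$, $4^i\bar a+a_i$, where $\bar a>\sum_ia_i$. A partition with zero imbalance must split every pair, so the answer is unchanged.

Put
$$a:=\sum_ia_i,\qquad\delta:=\frac1{100a^3},\qquad\nu:=8\delta^3a^3,\qquad\lambda_i:=\frac{1+\delta a_i}{1-\delta a_i}.$$
The $\lambda_i$ lie in $[1+2\delta,1.03]$ and are at least $2\delta$ apart. Moreover, $\rho(\lambda_i)=(1-2\delta a_i)/(1+2\delta a_i)$. Write $\pi_{\mathcal I}=\prod_{i\in\mathcal I}\lambda_i$ and $\rho_{\mathcal I}=\prod_{i\in\mathcal I}\rho(\lambda_i)$. Since $0\le\log\frac{1+t}{1-t}-2t\le t^3$ on $[0,\frac12]$, every partition satisfies
$$\Big|\log\frac{\pi_{\mathcal I}}{\pi_{\mathcal J}}-2\delta b\Big|\le\nu,\qquad\Big|\log\frac{\rho_{\mathcal I}}{\rho_{\mathcal J}}+4\delta b\Big|\le\nu.\tag{11}$$

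The auxiliary system has state $x=(\xi,x_0,x_1,\dots,x_k)$, scalar inputs $u,v$, and dynamics
$$\xi^+=u+v,\qquad x_0^+=3x_0,\qquad x_i^+=\lambda_ix_i+\xi\quad(1\le i\le k).$$
We abbreviate this as $x^+=A_*x+B_*(u+v)$. For $\epsilon>0$ and $g',h'\ge0$, define
$$\phi:=x_0+\epsilon\sum_{i=1}^kx_i,\qquad\sigma_{g',h'}(x,v):=g'v^2+\phi^2-\xi^2-h'x_0^2 .$$

**Lemma 4.** *Let $0<\epsilon\le\nu\delta/(20k^2)$. Suppose that $K$ and $P\ge0$ satisfy*
$$|x|_P^2+\sigma_{g',h'}(x,v)\ge|(A_*+B_*K)x+B_*v|_P^2\quad\text{for all }x,v.\tag{12}$$
*Then some partition satisfies $g'\ge e^{-\nu}\pi_{\mathcal I}^2$ and $h'\le e^{\nu}\rho_{\mathcal J}^2$.*

*Proof.* Put $\beta=2k\epsilon/\delta$. Then $10k\beta\le\nu$ and $k\epsilon\le\beta<\delta$. Take a closed-loop trajectory with $v=0$ that decays exponentially as $t\to-\infty$. Summing (12) over $t\le0$ and using $P\ge0$ gives
$$\|\xi\|_-^2+h'\|x_0\|_-^2\le\|\phi\|_-^2.\tag{13}$$
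Let $\mathcal A_1$ be the restriction of $A_*+B_*K$ to the invariant subspace $\{x_0=0\}$. Let $\mathcal U$ be its real spectral subspace for the eigenvalues of modulus greater than one.

*Step 1: the unstable eigenvalues.* Each point of $\mathcal U$ is the value at $t=0$ of a trajectory as above, with $x_0=0$. The relation $\lambda_ix_i(t)=x_i(t+1)-\xi(t)$ for $t\le-1$ gives
$$\lambda_i\|x_i\|_-\le\lambda_i|x_i(0)|+\|x_i\|_-+\|\xi\|_- ,$$
and hence $2\delta\|x_i\|_-\le2|x_i(0)|+\|\xi\|_-$. By (13), $\|\xi\|_-\le\epsilon\sum_i\|x_i\|_-$. Combining these bounds and using $k\epsilon\le\delta$, we obtain
$$|\xi(0)|\le\|\xi\|_-\le\frac{2\epsilon}\delta\sum_{i=1}^k|x_i(0)| .$$
By the Hahn–Banach theorem, $\xi=\sum_{i=1}^kc_ix_i$ on $\mathcal U$ for some real $c_i$ with $|c_i|\le2\epsilon/\delta$. Therefore $\mathcal A_1|_{\mathcal U}$ is similar to the restriction of $\operatorname{diag}(\lambda_i)+\mathbf 1c^\top$ to an invariant subspace, where $\mathbf 1$ is the all-ones vector.

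The Gershgorin discs of this real matrix lie in the disjoint discs of radius $\beta$ about the $\lambda_i$. Each of these contains exactly one eigenvalue, which must be real. So the eigenvalues of $\mathcal A_1|_{\mathcal U}$ are real and simple, and can be labelled $\mu_j$, $j\in\mathcal J\subseteq\{1,\dots,k\}$, with $|\mu_j-\lambda_j|\le\beta$. Let $\mathcal I$ be the complement of $\mathcal J$.

*Step 2: the bound on $g'$.* Inequality (12) extends to complex vectors. Let $|\lambda|=1$, with $\lambda$ not an eigenvalue of $\mathcal A_1$. Take $v=1$ and $x=(\lambda I-\mathcal A_1)^{-1}B_*$ in $\{x_0=0\}$. Then $x^+=\lambda x$, so the storage terms cancel. Also $x_i=\xi/(\lambda-\lambda_i)$, which gives $|\phi|\le\beta|\xi|$. Using Cramer's rule for $\xi$, we find
$$g'\ge(1-\beta^2)|\xi|^2=(1-\beta^2)\left|\frac{\prod_{i=1}^k(\lambda-\lambda_i)}{\det(\lambda I-\mathcal A_1)}\right|^2 .$$
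We now argue as for Bode's sensitivity integral. By Jensen's formula, the mean of $\log|\lambda-\mu|$ over the unit circle is $\log\max\{1,|\mu|\}$. Thus
$$\log g'\ge\log(1-\beta^2)+2\sum_{i=1}^k\log\lambda_i-2\sum_{j\in\mathcal J}\log\mu_j\ge2\log\pi_{\mathcal I}-3k\beta .$$

*Step 3: the bound on $h'$.* Since $3$ is not an eigenvalue of $\mathcal A_1$, the closed loop has an eigenvector for $3$ with $x_0=1$. Its entries satisfy $x_i=\xi/(3-\lambda_i)$, so (13) gives $|x_i|\le|\xi|\le|\phi|$. Hence $|\phi|\le1+k\epsilon|\phi|$, and $|\phi|\le1/(1-\beta)$.

An eigenvector for $\mu_j$ has $\phi\ne0$. Otherwise (13) gives $\xi=0$. Then exactly one $x_i$ is nonzero, because the $\lambda_i$ are distinct, and this contradicts $\phi=0$.

Adding such eigenvectors to the one for $3$ leaves $x_0(t)=3^t$ unchanged and adds an arbitrary combination of the $\mu_j^t$ to $\phi(t)$. By (13) and Proposition 3,
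$$h'\le(1-\beta)^{-2}\prod_{j\in\mathcal J}\rho(\mu_j)^2\le e^{4\beta+6k\beta}\rho_{\mathcal J}^2,$$
where we used $|(\log\rho)'|\le3$ on $[1,2]$. Both claims now follow from $10k\beta\le\nu$. ∎

For the converse, fix
$$g:=(1+2\nu)\prod_{i=1}^k\lambda_i,\qquad h:=(1+2\nu)^{-1}\prod_{i=1}^k\rho(\lambda_i).$$
Call a quantity *moderate* if its size is at most $2^{q(\ell)}$. Here $\ell$ is the bit length of $(a_1,\dots,a_k)$, and $q$ is a polynomial independent of the instance, the partition and $\epsilon$.

**Lemma 5.** *Let $(\mathcal I,\mathcal J)$ have imbalance zero. Obtain $\tilde x$ from $x$ by replacing $x_j$ with $\epsilon x_j$ for $j\in\mathcal J$. There are $\tilde K$, $\tilde P>0$ and $\gamma>0$, independent of $\epsilon$ and with $\tilde K$, $\tilde P$, $1/\gamma$ moderate, such that for $0<\epsilon\le\gamma$ the feedback $u=\tilde K\tilde x$ gives*
$$|\tilde x|_{\tilde P}^2-|\tilde x^+|_{\tilde P}^2+\sigma_{g,h}(x,v)\ge\gamma(|\tilde x|^2+v^2)\quad\text{for all }x,v.\tag{14}$$

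*Proof.* By (11) and $e^\nu<1+2\nu$, we have $g>\pi_{\mathcal I}^2$ and $h<\rho_{\mathcal J}^2$. Split $\tilde x$ into
$$\chi=(\xi,(x_i)_{i\in\mathcal I}),\qquad\zeta=(x_0,(\epsilon x_j)_{j\in\mathcal J}).$$
Then $\phi=\mathbf 1^\top\zeta$, and $\epsilon$ occurs only in the last term of $\zeta_j^+=\lambda_j\zeta_j+\epsilon\xi$. We first omit that term, which decouples the two parts.

The $\chi$-system is controllable. Place its eigenvalues at $0$ and $1/\lambda_i$, $i\in\mathcal I$, and write the closed loop as $\chi^+=\mathcal A_2\chi+B_2v$. The transfer function from $v$ to $\xi$ is $\lambda^{-1}\prod_{i\in\mathcal I}(\lambda-\lambda_i)/(\lambda-1/\lambda_i)$, which has modulus $\pi_{\mathcal I}$ on the unit circle. Let $P_1$ be the observability Gramian for the output $\xi$. For trajectories starting at rest, Parseval's identity gives
$$\sum_{t<N}\xi(t)^2+|\chi(N)|_{P_1}^2=\pi_{\mathcal I}^2\sum_{t<N}v(t)^2 .$$
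Subtracting consecutive identities and using controllability yields $|\chi^+|_{P_1}^2-|\chi|_{P_1}^2=\pi_{\mathcal I}^2v^2-\xi^2$ for all $\chi,v$. Let $P_2>0$ solve $P_2-\mathcal A_2^\top P_2\mathcal A_2=I$, and put
$$\tau_1=\frac{g-\pi_{\mathcal I}^2}{2(|\mathcal A_2^\top P_2B_2|^2+B_2^\top P_2B_2)} .$$
By a Schur complement, the storage matrix $P_1+\tau_1P_2>0$ satisfies the dissipation inequality for $gv^2-\xi^2$ strictly.

For the $\zeta$-system, put $\lambda_0=3$ and define $P_3$ by
$$\zeta^\top P_3\zeta=\sum_{i,j\in\{0\}\cup\mathcal J}\frac{\zeta_i\zeta_j}{\lambda_i\lambda_j-1}-\frac h8\zeta_0^2 .$$
The double sum equals $\sum_{t\le-1}(\sum_j\zeta_j\lambda_j^t)^2$. It is positive definite, and by Proposition 3 it is at least $\rho_{\mathcal J}^2\zeta_0^2/8$. Thus $P_3>0$. Direct substitution gives $|\zeta^+|_{P_3}^2-|\zeta|_{P_3}^2=\phi^2-hx_0^2$. Let $\tau_2=1/(2\operatorname{tr}P_3^{-1})$. Since all $\lambda_j>1$, the matrix $P_3-\tau_2I>0$ satisfies the dissipation inequality for $\phi^2-hx_0^2$ strictly.

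With $\tilde P=\operatorname{diag}(P_1+\tau_1P_2,\,P_3-\tau_2I)$, the left side of (14) is a positive definite form for the decoupled system. All matrices above are rational and computable in polynomial time from the instance and the partition. Hence they are moderate, and so is the inverse of the matrix of this form. Restoring the terms $\epsilon\xi$ changes that matrix by a moderate multiple of $\epsilon$ when $\epsilon\le1$. This gives (14) for a suitable $\gamma$. ∎

## V. Main Result

By Lemma 1(a), no data are informative unless $S_1\ge0$. We treat semidefinite output penalties first. With $V$, $r$ and $K_0$ from (9) and (10), write $\Lambda=\Lambda(V)$. For $i=0,1,2$, let $\bar N_i=N_i$ if $\Lambda H_i\ne0$, and $\bar N_i=0$ otherwise.

**Theorem 1.** *Let the data be generated by (1) under Assumption 1, in either the known or the unknown case. Suppose that $S_1\ge0$ and that $\Upsilon$ is positive or negative semidefinite. For symmetric $Q\in\mathbb R^{r\times r}$ and $L\in\mathbb R^{m\times r}$, put*
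$$\hat Q:=\operatorname{diag}\big(Q-VES_1^\dagger E^\top V^\top,\ I_p,\ 0_{d\times d}\big),\qquad\hat L:=\begin{bmatrix}V^\top Q\\L\end{bmatrix}.$$
*The data are informative for closed-loop dissipativity if and only if $VE(I-S_1S_1^\dagger)=0$ and there are $Q>0$, $L$ and $\alpha\ge0$ with*
$$\bar N_1\hat L=0,\qquad\bar N_2\hat L=0,\qquad\begin{bmatrix}\hat Q-\alpha\Lambda H_0H_0^\top\Lambda^\top&\Lambda\Theta_0\hat L&0\\ *&Q&\hat L^\top\bar N_0^\top\\ *&*&\alpha I\end{bmatrix}\ge0.\tag{15}$$
*In that case a certificate is*
$$K=LQ^{-1}V+K_0(I-V^\top V),\qquad P=V^\top Q^{-1}V.\tag{16}$$
*If $r=0$, the conditions hold with $\alpha=0$, and (16) reads $K=K_0$, $P=0$.*

*Proof.* Assume first that $\Upsilon\ge0$. Take any $Q>0$ and $K$, and put $P=V^\top Q^{-1}V$ and $L=KV^\top Q$. For $x=V^\top Qc$ with $c\in\mathbb R^r$, we have $(x,Kx)=\hat Lc$. Fix $\Theta\in\Sigma$, and let $T_1,T_2,T_3$ be the block rows of $\Lambda\Theta\hat L$. Restricted to $x\in\mathcal V^\perp$, the conditions of Lemma 1(b) become $T_3=0$ and
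$$c^\top Qc+v^\top S_1v\ge|T_1c+VEv|_{Q^{-1}}^2+|T_2c|^2\quad\text{for all }c,v .$$
By a Schur complement, these are equivalent to
$$\begin{bmatrix}Q&0&0&T_1&VE\\ *&I&0&T_2&0\\ *&*&0&T_3&0\\ *&*&*&Q&0\\ *&*&*&*&S_1\end{bmatrix}\ge0 .$$
A generalised Schur complement with respect to $S_1$ turns this into
$$VE(I-S_1S_1^\dagger)=0,\qquad\begin{bmatrix}\hat Q&\Lambda\Theta\hat L\\ *&Q\end{bmatrix}\ge0.\tag{17}$$

If (17) holds on all of $\Sigma$, then $\Lambda\Theta\hat L$ is bounded on $\Sigma$. Since $\Delta_1,\Delta_2$ in Lemma 2 are arbitrary, this forces $\bar N_1\hat L=0$ and $\bar N_2\hat L=0$. Under these two equalities,
$$\Lambda\Theta\hat L=\Lambda\Theta_0\hat L+\Lambda H_0\Delta_0\bar N_0\hat L .$$
Proposition 2 applies, because $\bar N_0=0$ whenever $\Lambda H_0=0$. Thus the inequality in (17) holds on $\Sigma$ if and only if (15) holds for some $\alpha\ge0$.

If the data are informative, Lemma 3 provides a certificate with $P=V^\top Q^{-1}V$ and $Q>0$. The stated conditions follow.

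Conversely, let the conditions hold and define $(K,P)$ by (16). Then $KV^\top Q=L$, so the conditions of Lemma 1(b) hold for all $x\in\mathcal V^\perp$ and $\Theta\in\Sigma$. On $\mathcal V$ we have $K=K_0$. By (10), adding an element of $\mathcal V$ to $x$ changes neither $M\mathcal Cx$ nor either side of (6). Hence $(K,P)$ is a certificate.

Now assume that $\Upsilon\le0$. By Lemma 1(b), informativity is equivalent to the existence of $K$ with $M\mathcal C=0$ on $\Sigma$, since $P=0$ then satisfies (6). The supply rate
$$s'(w,y)=s(w,y)+(y-Fw)^\top\Upsilon(y-Fw)$$
has the same $S_1,S_2,M$, and its output penalty is zero. Informativity for $s$ and for $s'$ are therefore equivalent. As $s'\le s$, every certificate for $s'$ is one for $s$. Applying the first part to $s'$ completes the proof. ∎

By Lemma 1(a) and (c), this settles every instance covered by [4, Theorem 1], without using (H2)–(H5). We now show that the condition on $\Upsilon$ is close to optimal. In the next theorem, an instance consists of rational data, $E$, $W_c$, $\Omega$, $\Xi$ and, in the known case, $C_s,D_s$.

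**Theorem 2.**

*(a) Fix rational $S$ and $F$ such that $S_1\ge0$, $S_1\ne0$ and $\Upsilon$ is indefinite. In the known case, deciding informativity for closed-loop dissipativity is NP-hard, even when $m=1$, $\Omega>0$ and $Z$ is invertible. The same holds in the unknown case if $F=0$ or if $\Upsilon$ has at least two positive eigenvalues.*

*(b) Let rational $S$ and $F$ be part of the instance. In both cases, the problem is NP-hard on the instances that satisfy (H2)–(H5) and in which $S$ has inertia $(p-1,0,d+1)$.*

*Proof.* We reduce from PARTITION, with the notation of Section IV-C and $n=k+2$. Let $\epsilon=2^{-q_*(\ell)}$, where $q_*$ is a fixed polynomial, large enough for Lemmas 4 and 5 and for the estimates below. In (a), polynomials may depend on the fixed pair $(S,F)$.

*Construction for (a), known case.* Diagonalise the form $\Upsilon$ on $\ker M$ over the rationals, and rescale using rational approximations of square roots. In polynomial time this gives $\Upsilon$-orthogonal rational vectors $\eta_1,\eta_2\in\ker M$ with
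$$\kappa_1:=-\eta_1^\top\Upsilon\eta_1\in[1-\epsilon,1],\qquad\kappa_2:=\eta_2^\top\Upsilon\eta_2\in[1,1+\epsilon].$$
Similarly, choose a rational $w_*\in\operatorname{im}S_1$ with $\kappa_0:=1/(w_*^\top S_1^\dagger w_*)\in[2g-\epsilon,2g]$. Set
$$A_s=A_*,\quad B_s=B_*,\quad E=B_*w_*^\top,\quad C_sx=\phi\eta_1+\xi\eta_2,\quad D_s=0 .$$

Generate $T=n+1$ samples with $W_-=0$, $x(0)=(1,1,0,\dots,0)$, $u(t)=0$ for $t<n$, and $u(n)=1$. The eigenvalues of $A_*$ are distinct, and no left eigenvector annihilates $x(0)$. Hence $x(0)$ is cyclic and $Z$ is invertible. Define $\Psi>0$ by
$$z^\top\Psi^{-1}z=\frac h{2g}x_0^2+\epsilon^4|z|^2,\qquad z=(x,u),$$
and take $W_c=0$, $\Omega=Z^{-1}\Psi Z^{-\top}$ and $\Xi=I/|w_*|^2$. The consistent pairs are then
$$\begin{bmatrix}A&B\end{bmatrix}=\begin{bmatrix}A_*&B_*\end{bmatrix}+B_*\vartheta^\top,\qquad\vartheta^\top\Psi\vartheta\le1 .$$

Apply Lemma 1(b), noting that $MC_s=0$. Put $K'=K-w_*^\top S_1^\dagger S_2C_s$, $z=(x,Kx)$, $f=\vartheta^\top z$ and $\omega=w_*^\top v$. For given $\omega$, the minimum of $v^\top S_1v$ is $\kappa_0\omega^2$. So $(K,P)$ with $P\ge0$ is a certificate if and only if
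$$|x|_P^2+\kappa_0\omega^2+\kappa_1\phi^2-\kappa_2\xi^2\ge|(A_*+B_*K')x+B_*(\omega+f)|_P^2\tag{18}$$
for all $x,\omega,f$ with $f^2\le\frac h{2g}x_0^2+\epsilon^4|z|^2$.

*Informativity implies zero imbalance.* Inequality (18) remains true with the weights $(\kappa_0,\kappa_1,\kappa_2)=(2g,1,1)$, in particular whenever $2gf^2\le hx_0^2$. By the S-lemma, there is $\alpha\ge0$ such that adding $\alpha(2gf^2-hx_0^2)$ to its left side makes it valid everywhere. Substituting $\omega=\alpha v/(1+\alpha)$ and $f=v/(1+\alpha)$, with $v$ scalar, gives (12) for the gain $K'$ and
$$g'=\frac{2\alpha}{1+\alpha}\,g,\qquad h'=\alpha h .$$
Lemma 4 supplies a partition and shows that $g'>0$, so $\alpha>0$. By (11) and $1+2\nu\le e^{2\nu}$, its imbalance $b$ satisfies
$$g'/g\ge e^{2\delta b-4\nu},\qquad h/h'\ge e^{-4\delta b-4\nu}.$$
Consequently,
$$2=\frac{g'}g\Big(1+\frac h{h'}\Big)\ge2e^{-8\nu}\cosh(2\delta b).$$
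It follows that $1+2\delta^2b^2\le e^{8\nu}\le1+16\nu$. Thus $b^2\le64\delta a^3<1$, and $b=0$.

*Zero imbalance implies informativity.* Use Lemma 5, with $K'x=\tilde K\tilde x$ and $|x|_P=|\tilde x|_{\tilde P}$. Every admissible $f$ splits as $f_0+f_1$, where $2gf_0^2\le hx_0^2$ and $|f_1|\le\epsilon^2|z|$.

First take $f_1=0$ and the weights $(2g,1,1)$. With $v=\omega+f_0$ we have $gv^2\le2g\omega^2+hx_0^2$ and $\omega^2\le2v^2+2|\tilde x|^2$. By (14), inequality (18) holds with margin $\frac\gamma3(|\tilde x|^2+\omega^2)$.

Next, $|x|\le|\tilde x|/\epsilon$, and $|Kx|$ is at most a moderate multiple of $|\tilde x|$. So $|f_1|$ is at most a moderate multiple of $\epsilon|\tilde x|$. Restoring $f_1$ and the actual weights changes each side of (18) by at most a moderate multiple of $\epsilon(|\tilde x|^2+\omega^2)$. For $q_*$ large enough, the margin absorbs this change. The known case of (a) is proved.

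*The unknown case of (a).* If $F=0$, then $Y_-=\begin{bmatrix}C&D\end{bmatrix}Z$ determines $C$ and $D$, so $\Sigma$ is unchanged.

If $\Upsilon$ has two positive eigenvalues, take $\Xi=0$, so that $\Sigma$ is a singleton. Choose a rational $\eta_3\in\ker M$ that is $\Upsilon$-orthogonal to $\eta_1,\eta_2$ and satisfies $\eta_3^\top\Upsilon\eta_3\in[h,h+\epsilon]$. Add $x_0\eta_3$ to $C_sx$, and rescale $w_*$ so that $\kappa_0\in[g-\epsilon,g]$. Lemma 1(b) now gives (12), with a supply that is at most $\sigma_{g,h}$ and whose four weights are within $\epsilon$ of those of $\sigma_{g,h}$. Informativity implies $b=0$ by the calculation above with $\alpha=1$. The converse follows from the margin in (14).

*Proof of (b).* Keep $A_s$, $B_s$, the input-state data, $W_c$ and $\Omega$. Let $p=2$ and $w=(\omega,w')\in\mathbb R\times\mathbb R^{n+2}$. Set $C_sx=(\phi,\xi)$, $D_s=0$, $\Xi=I$ and
$$s=2g\omega^2+|w'|^2+y_1^2-y_2^2,\qquad\begin{bmatrix}E\\F\end{bmatrix}w=\begin{bmatrix}B_*\\0\end{bmatrix}\omega+\epsilon w' .$$
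The inertia is $(p-1,0,d+1)$. In both cases $\Omega>0$, $Z$ is invertible and $R=GG^\top>0$. This gives (H2), (H5) and, by (8), (H3). It also gives (H4), since $R$ is the value of the data-based QMI at $\theta_0$.

The consistent systems are $\Theta_0+JG\Delta\Psi^{-1/2}$ with $\|\Delta\|\le1$. Taking $w'=0$, and only the first row of $\Delta$ nonzero, yields (18) with $K'=K$ and weights $(2g,1,1)$. So informativity implies $b=0$ for some partition.

Conversely, given a partition with $b=0$, use the pair from Lemma 5 as before. The vector $w'$ and the remaining rows of $\Delta$ change $\tilde x^+$ and $y$ by at most a moderate multiple of $\epsilon(|\tilde x|+|w'|)$. The margin is now $\frac\gamma3(|\tilde x|^2+\omega^2)+|w'|^2$, and it absorbs all perturbations for $q_*$ large enough. ∎

For example, part (a) applies in both cases to $s=w^2+y_1^2-y_2^2$ with $F=0$. A polynomial-time construction of an exact LMI for this one supply rate would make semidefinite feasibility NP-hard.

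## VI. Example

We show that the criterion of [4] can fail once (H3) is dropped. Consider
$$x_1^+=\tfrac12x_1+x_2+u,\qquad x_2^+=w,\qquad y=(x_2+u,\ x_1),$$
with known output matrices and supply rate $s=2wy_1-y_2^2$. Suppose that $W_-W_-^\top\le\frac14$ and that we measure
$$X_-=\begin{bmatrix}0&1&0\\1&0&0\end{bmatrix},\qquad U_-=\begin{bmatrix}0&-\frac12&1\end{bmatrix},\qquad X_+=\begin{bmatrix}1&0&1\\0&0&0\end{bmatrix}.$$
Then $Z$ is invertible and $R=\operatorname{diag}(0,\frac14)$. The first row of $\begin{bmatrix}A&B\end{bmatrix}$ is identified, and the second is any $\vartheta^\top$ with $|Z^\top\vartheta|\le\frac12$. All of (H1)–(H5) hold except (H3).

The two alternatives in [4, Theorem 1(b)] require, respectively, a certificate with $P>0$ and the inclusion $\operatorname{im}C_s\subseteq\operatorname{im}D_s$. Here $S_1=0$, so Lemma 1(a) forces $PE=0$ and rules out the first. The second fails because $C_s$ has rank two and $D_s$ has rank one.

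Nevertheless, the data are informative. We have $M=\begin{bmatrix}1&0\end{bmatrix}$ and $\Upsilon=\operatorname{diag}(0,1)$. Recursion (9) gives $\mathcal V=\{x_1=0\}$, so we take $V=\begin{bmatrix}1&0\end{bmatrix}$ and $K_0=\begin{bmatrix}0&-1\end{bmatrix}$. All $\bar N_i$ vanish, as does $\Lambda H_0$, and
$$\hat Q=\operatorname{diag}(Q,1,1,0),\qquad\Lambda\Theta_0\hat L=\begin{bmatrix}\tfrac12Q+L&0&Q&L\end{bmatrix}^\top .$$
Thus (15) reduces to $L=0$ and $0<Q\le\frac34$. The choice $Q=\frac34$ gives
$$K=\begin{bmatrix}0&-1\end{bmatrix},\qquad P=\operatorname{diag}(\tfrac43,0).$$
Every consistent closed loop is also stable, since its eigenvalues are $\frac12$ and $\vartheta_2-\vartheta_3$, with $|\vartheta_2-\vartheta_3|\le1/\sqrt2$.

## VII. Conclusions and Discussion

For semidefinite output penalties, we have characterised informativity for closed-loop dissipativity by one LMI, with no regularity assumptions on the data. The key step was to compute the kernel of the storage function before solving the LMI.

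For known output matrices and rational $(S,F)$ with $S_1\ne0$, the classification is complete. If $S_1\not\ge0$, no data are informative. Otherwise, the problem reduces to an LMI when $\Upsilon$ is semidefinite and is NP-hard when $\Upsilon$ is indefinite.

Two families of fixed pairs $(S,F)$ with indefinite $\Upsilon$ remain unclassified. The first has $S_1=0$. The second arises in the unknown case, when $F\ne0$ and $\Upsilon$ has exactly one positive eigenvalue. Our reduction also uses numbers with polynomially many bits, so it proves neither strong NP-hardness nor hardness of approximation at a fixed accuracy.

## References

[1] H. J. van Waarde, J. Eising, M. K. Camlibel and H. L. Trentelman, "The informativity approach: To data-driven analysis and control," *IEEE Control Systems*, vol. 43, no. 6, 2023.

[2] H. J. van Waarde, M. K. Camlibel, J. Eising and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control Optim.*, vol. 61, no. 4, 2023.

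[3] J. C. Willems, "Dissipative dynamical systems, parts I and II," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[4] E. T. Nguyen and H. J. van Waarde, "Synthesis of dissipative systems using input-state data," *European Control Conference*, 2024; arXiv:2501.18330.

[5] J. Berberich, A. Koch, C. W. Scherer and F. Allgöwer, "Robust data-driven state-feedback design," *American Control Conference*, 2020.

[6] P. Kristović, A. Jokić and M. Lazar, "Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-state data," arXiv:2507.06788.

[7] P. Kristović, A. Jokić and M. Lazar, "Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-output data," arXiv:2605.26751.

[8] T. Nakano, A. Aboudonia, J. Eising, A. Martinelli, F. Dörfler and J. Lygeros, "Dissipativity-based data-driven decentralized control of interconnected systems," arXiv:2509.14047.

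[9] T. Kaminaga and H. Sasahara, "Data informativity under data perturbation," *IEEE Trans. Automat. Control*, early access, 2026; arXiv:2505.01641.

[10] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, no. 6, 1997.

[11] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886.

[12] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.

[13] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[14] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, no. 3, 2007.

[15] A. Bisoffi, C. De Persis and P. Tesi, "Data-driven control via Petersen's lemma," *Automatica*, vol. 145, 110537, 2022.

[16] H. L. Trentelman, A. A. Stoorvogel and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

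[17] G. Basile and G. Marro, "On the robust controlled invariant," *Systems & Control Letters*, vol. 9, 1987.

[18] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
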